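# Gate libraries with and without a reliability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence of fault tolerance on the reliability rate of the gates is analyzed in the model of the unreliable-circuit logic UCL: circuits have single fan-out, inputs and constants are exact, and unreliable gates misfire independently with a common probability. A library of gates is universal at a rate if its circuits compute all Boolean functions with some fixed success rate above 1/2. It is shown that improving the gates can destroy universality, even when the circuits are redesigned for the new rate. For an explicit gate of arity 40003, the set of rates of universality has infinitely many connected components. Limits on this behaviour are also established. For every library, the best uniform gap between the output probabilities on true and false inputs is nondecreasing in the rate, and universality persists at all higher rates that are at least 5/6. For every library made of the connectives of UCL, it persists at all higher rates.

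## 1 Introduction

The logic UCL [14] describes circuits whose gates misfire as proposed by von Neumann [17], with one parameter $\nu$ for the reliability rate of the gates. Rasga, Sernadas, Mateus and Sernadas [13] gave algorithms for finding rates at which a given circuit reaches a target success rate, and for finding the rate at which it performs best. Their problems allow for the fact that a circuit may prefer worse gates. For instance, their formula $(\tilde\neg x)\vee(\tilde\neg x)\vee(\tilde\neg x)$ computes the constant true with worst-case probability $1-\nu^3$.

One expects such a preference to disappear when the circuit may be redesigned. In this paper, we ask whether it does. *If a library of gates can compute every Boolean function at rate $\nu$, with a fixed success rate above 1/2, can it do so at every higher rate?* In other words, does every library have a threshold?

Thresholds are known for particular libraries: three-input gates [8], gates of any odd arity [6], NAND gates [5] and two-input gates [15]. In each case the threshold is shown to exist by determining its value. Shutty, Wootters and Hayden [12] treat general libraries, but allow random mixtures of circuits. A mixture can add noise to a gate and so imitate a worse one, which a single formula need not be able to do.

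The closest result that we know is due to Unger [16]. He showed that better gates can prevent fault tolerance when an adversary chooses the rate of each gate separately, after the circuit is built. Irregular dependence on the noise has also been found for storage by a fixed quantum circuit [3]. In our question, all unreliable gates have the same rate and the designer knows it.

The answer is negative. We exhibit a single gate for which universality is gained and lost infinitely often as $\nu$ goes from 0.55 to 0.552 (Theorem 3.1).

We then locate the cause. If the output probabilities on true and false inputs only have to be separated, not necessarily by the value 1/2, then better gates never hurt: the best gap is nondecreasing in $\nu$ for every library (Theorem 4.2). Hence the only thing that can be lost is the ability to centre the gap at 1/2.

Finally, we show that centring is possible when $\nu\ge 5/6$, when the library has a majority connective, and when all its connectives have arity at most two (Theorems 5.3 and 6.2). Consequently, every library made of the connectives of UCL has a threshold, whichever of them are reliable.

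The model is reviewed in Section 2. Sections 3 to 6 contain the results in the order above, and Section 7 lists some open questions.

## 2 An overview of UCL and of gate libraries

A *library* $B$ is a set of connectives, each being a Boolean function marked as reliable or unreliable. We write $\tilde g$ for the unreliable version of $g$. The connectives of UCL are $\neg,\wedge,\vee,\supset,\equiv$, the majorities of odd arity at least 3, and the negations of all these, each in both versions. We allow arbitrary Boolean functions as well.

Formulas over $B$ are built from variables and the constants $\mathsf{tt}$ and $\mathsf{ff}$, which never fail. The argument positions of a connective are its *ports*, and the arguments of the root have depth 1. At *reliability rate* $\nu\in(\frac12,1]$, each occurrence of an unreliable connective negates its output with probability $1-\nu$, independently of the others. Throughout,
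$$\varepsilon=1-\nu,\qquad \theta=2\nu-1 .$$

As in [13], $P^v_\psi$ is the probability that $\psi$ outputs 1 under the valuation $v$. We put $Q^v_\psi=1-P^v_\psi$ and call $b^v_\psi=2P^v_\psi-1$ the *bias*. Identifying a Boolean function with its multilinear extension,
$$P^v_{g(\psi_1,\dots,\psi_k)}=g(P^v_{\psi_1},\dots,P^v_{\psi_k}),\qquad P^v_{\tilde g(\psi_1,\dots,\psi_k)}=\varepsilon+\theta\, g(P^v_{\psi_1},\dots,P^v_{\psi_k}).\tag{1}$$
Thus, misfiring multiplies the bias by $\theta$, and an unreliable gate outputs 1 with probability in $[\varepsilon,\nu]$.

We say that $B$ is *universal at* $\nu$ if there is $\mu>\frac12$ such that, for every Boolean function $f$, some formula over $B$ outputs $f(v)$ with probability at least $\mu$ for all $v$. In the terms of UCL, every propositional $\varphi$ has a $\psi$ over $B$ such that $\psi\equiv\varphi$ holds in all interpretations with these values of $\nu$ and $\mu$. The library *has a threshold* if universality at a rate implies universality at all higher rates.

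We also need the weaker requirement used in [15]. A formula $\psi$ *separates* $f$ *with gap* $\gamma$ if $P^v_\psi-P^{v'}_\psi\ge\gamma$ whenever $f(v)=1$ and $f(v')=0$. We denote by $\mathrm{gap}_B(\nu)$ the supremum of the $\gamma\ge0$ such that every Boolean function is separated with gap $\gamma$ by some formula over $B$. Universality at $\nu$ implies $\mathrm{gap}_B(\nu)>0$.

## 3 Threshold problem

We construct a library without a threshold. For $y\in\{0,1\}^{40000}$, let $|y|$ be the number of ones in $y$, and let $A(y)=1$ if and only if $|y|$ is even and $|y|\le19500$. Define
$$G(s_1,s_2,s_3,y)=\begin{cases}y_1\vee y_2\vee y_3&\text{if } s_1s_2s_3=111,\\ A(y)&\text{if } s_1s_2s_3=000,\\ 0&\text{otherwise.}\end{cases}$$
We call $s_1,s_2,s_3$ the *selectors*.

**Theorem 3.1** There are rates $0.552>\nu_0>\nu_1>\nu_2>\dots>0.55$ such that $\{\tilde G\}$ is universal at $\nu_i$ if and only if $i$ is odd. In particular, the set of rates at which $\{\tilde G\}$ is universal has infinitely many connected components.

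By putting constants in some ports, one occurrence of $\tilde G$ provides any of $\tilde A$, $\tilde O$ and $\tilde C$, where
$$O(y_1,y_2,y_3)=y_1\vee y_2\vee y_3,\qquad C(z,y_1,y_2,y_3)=z\wedge(y_1\vee y_2\vee y_3).$$
We write $\mathbf 1$ for $\tilde O(\mathsf{tt},\mathsf{tt},\mathsf{tt})$, which outputs 1 with probability $\nu$.

The idea is that $\tilde A$ can carry out any computation, but its parity condition prevents it from centring the result at 1/2. That step needs $\tilde C$, and it needs a signal around a particular probability that depends on $\nu$. The probabilities that formulas can produce have infinitely many holes, and the required one passes through them as $\nu$ varies.

In this section $\nu\in[0.55,0.552]$, so $\varepsilon\in[0.448,0.45]$ and $\theta\in[0.1,0.104]$. Put
$$\delta=\theta\varepsilon^3,\qquad T(q)=\varepsilon+\theta\varepsilon^2q,\qquad t=\frac{\theta}{2\nu\varepsilon^2}.$$
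Then
$$\nu(1-\varepsilon^2q)=\tfrac12+\nu\varepsilon^2(t-q)\quad\text{for all } q.\tag{2}$$
Moreover, the bounds on $\nu$, $\varepsilon$ and $\theta$ give
$$\nu^3<2\varepsilon^3<\varepsilon^2,\qquad \nu^2<\nu(1-\varepsilon^2)<\tfrac12,\qquad(\nu-\delta)(1-\varepsilon^3)<0.544\cdot0.911<\tfrac12.\tag{3}$$

**Rates of universality**

**Lemma 3.2** If $t=T^j(q)$ for some $j\ge0$ and $q\in(0.505,0.545)$, then $\{\tilde G\}$ is universal at $\nu$.

**Proof:** Say that $\psi$ *carries* $f$ if $|P^v_\psi-\frac12|\le0.005$ when $f(v)=1$, and $P^v_\psi\le0.455$ when $f(v)=0$.

The formula $\tilde A(x,\dots,x,\mathbf1,\mathbf1)$ carries $\neg x$, since it outputs 1 with probability $\varepsilon$ when $x=1$ and $(1+\theta^3)/2$ when $x=0$.

Let $\psi_1,\psi_2$ be non-atomic formulas carrying $f_1,f_2$, and let $\psi$ be $\tilde A$ applied to 20000 copies of each. Denote by $y$ the random word at its ports. By Hoeffding's inequality, $|y|$ deviates from its mean by at least 300 in a given direction with probability at most $e^{-4.5}<0.012$. There are two cases.

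(a) $f_1(v)=f_2(v)=1$. The mean of $|y|$ is at least 19800, so $P^v_\psi\le\varepsilon+0.012\,\theta<0.455$.

(b) Otherwise, the mean is at most 19200. The probability that $|y|$ is even is within $\theta^{40000}/2$ of $\frac12$. So $|P^v_\psi-\frac12|\le\theta(0.012+\theta^{40000}/2)<0.005$.

Hence $\psi$ carries $\neg(f_1\wedge f_2)$. It follows that every Boolean function is carried by some formula.

Now let $\psi$ carry $f$. Then $Q^v_\psi\le0.505$ when $f(v)=1$, and $Q^v_\psi\ge0.545$ when $f(v)=0$. Replacing $\psi$ by $\tilde O(\psi,\mathbf1,\mathbf1)$ replaces $Q^v_\psi$ by $T(Q^v_\psi)$. Let $\psi'$ be the result of doing so $j$ times. By (1) and (2), $\tilde C(\mathbf1,\psi',\mathbf1,\mathbf1)$ outputs 1 with probability
$$\tfrac12+\nu(\theta\varepsilon^2)^{j+1}(q-Q^v_\psi).$$
So it computes $f$ with a success rate above $\frac12$ that does not depend on $f$. QED

**Rates of non-universality**

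Let $\psi$ be a non-atomic formula over $\{\tilde G\}$. A port of its root is *noisy* if it holds a non-atomic formula. Given $v$, substitute the values of the other ports into $G$. We obtain a function $h$ of the noisy ports, the *root function*, which is determined by the values of the variables at depth 1.

The noisy ports receive independent bits with probabilities in $[\varepsilon,\nu]$. If $\pi$ is the probability that $h=1$, then $P^v_\psi=\varepsilon+\theta\pi$.

**Lemma 3.3** Disregarding the ports on which it does not depend, $h$ is of one of the following types:

- (a) the constant 1;
- (b) the disjunction of three ports;
- (c) the disjunction of two ports;
- (d) $C$ applied to four ports;
- (e) the parity of a nonempty set of ports, or its negation;
- (f) a function with $\pi<\frac12$ for all port probabilities in $[\varepsilon,\nu]$.

**Proof:** Consider first a restriction $A'$ of $A$ to $m\ge1$ noisy ports. The words that it accepts lie in one parity class, whose probability is at most $(1+\theta^m)/2\le\nu$. If $A'$ accepts the whole class, it is of type (e). Otherwise it accepts with probability at most $(1+\theta^m)/2-\varepsilon^m<\frac12$, and is of type (f). There are now three cases.

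(1) No selector is noisy. Then $h$ is constant, or a restriction of $O$, or some $A'$ as above.

(2) Exactly one selector $z$ is noisy. Then $h$ is 0, or the conjunction of $\neg z$ with a restriction of $A$, or the conjunction of $z$ with a restriction of $O$. If the restriction is constant, then $h$ is $0$, $z$ or $\neg z$. Otherwise, either $h$ is $C$, or $\pi\le\max(\nu^2,\nu(1-\varepsilon^2))<\frac12$.

(3) At least two selectors are noisy. Conditioning on the remaining one, all three agree with probability at most $\nu^2<\frac12$. QED

**Lemma 3.4** Let $t=T^j(c)$ for some $j\ge0$ and $c\in(\varepsilon+\theta\nu^3,\ \varepsilon+2\delta]$. Then, for each $\mu>\frac12$, the functions computed over $\{\tilde G\}$ with success rate $\mu$ depend on a bounded number of variables. So $\{\tilde G\}$ is not universal at $\nu$.

**Proof:** All formulas below are non-atomic, and the type of a formula under $v$ is that of its root function. In types (c) to (f) we have $\pi\le1-\varepsilon^2$. Hence:

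- in type (a), $Q^v_\psi=\varepsilon$;
- in type (b), $Q^v_\psi=\varepsilon+\theta Q_1Q_2Q_3\in[\varepsilon+\delta,\ \varepsilon+\theta\nu^3]$, where $Q_1,Q_2,Q_3$ refer to the three disjuncts;
- in the other types, $Q^v_\psi\ge\varepsilon+\theta\varepsilon^2>\varepsilon+2\delta$.

Therefore, for any three formulas and any $q\in(\varepsilon,\varepsilon+2\delta]$,
$$Q_1Q_2Q_3<\varepsilon^2q\quad\text{iff}\quad\text{two of them have type (a) and the third has } Q<q.\tag{$\dagger$}$$
Indeed, if at most one has type (a), then the product is at least $\varepsilon(\varepsilon+\delta)^2>\varepsilon^2(\varepsilon+2\delta)$.

(1) Call $q\in(\varepsilon,\varepsilon+2\delta]$ *$d$-local* if, for every $\psi$, the truth of $Q^v_\psi<q$ is determined by the values of the variables occurring at depth at most $d$. The number $c$ is 1-local, since $Q^v_\psi<c$ holds exactly in types (a) and (b).

Suppose that $q$ is $d$-local, with $d\ge1$. Since $q<2\varepsilon$, we have $T(q)\in(\varepsilon,\varepsilon+2\delta]$. Moreover, $Q^v_\psi<T(q)$ holds if and only if $\psi$ has type (a), or has type (b) with $Q_1Q_2Q_3<\varepsilon^2q$. By $(\dagger)$, $T(q)$ is $(d+1)$-local. Thus, $t$ is $(j+1)$-local.

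(2) We claim that, outside type (e), the truth of $b^v_\psi>0$ is determined by the variables at depth at most $j+2$. It is true in types (a), (b) and (c), where $\pi\ge1-\nu^2>\frac12$. It is false in type (f).

In type (d), $\pi=P_z(1-Q_1Q_2Q_3)$, where $P_z$ refers to the formula at port $z$. If that formula does not have type (a), then $\pi\le(\nu-\delta)(1-\varepsilon^3)<\frac12$. If it does, then, by (2), $\pi>\frac12$ if and only if $Q_1Q_2Q_3<\varepsilon^2t$. The claim follows from $(\dagger)$ and step (1).

(3) We show by induction on $i\ge0$ that, if $v$ and $v'$ agree on the variables at depth at most $j+1+i$ and $b^v_\psi b^{v'}_\psi<0$, then $|b^v_\psi|\le\theta^i$. The case $i=0$ is trivial. For $i\ge1$, the two root functions coincide, and by step (2) they have type (e). So the bias of $\psi$ is $\pm\theta$ times a product of biases of arguments. One of the factors has opposite signs under $v$ and $v'$. By the induction hypothesis, its absolute value under $v$ is at most $\theta^{i-1}$, as required.

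Finally, choose $i$ with $\theta^i<2\mu-1$, and let $\psi$ compute $f$ with success rate $\mu$. By step (3), $f$ depends only on the variables at depth at most $j+1+i$. There are at most $40003^{\,j+1+i}$ of them. QED

**Proof of Theorem 3.1:** Consider the continuous functions of $\nu$ given by $a_j=T^j(0.525)$ and $c_j=T^j(\varepsilon+2\delta)$. We have $a_1<c_0<a_0$, and $T$ is increasing. So
$$c_0>a_1>c_1>a_2>c_2>\dots>\varepsilon .$$
At $\nu=0.55$ we have $t<0.449<\varepsilon$. At $\nu=0.552$ we have $t>0.469>c_0$. Hence $t=c_0$ at some $\nu_0\in(0.55,0.552)$. At that rate $t>a_1$, so $t=a_1$ at some $\nu_1\in(0.55,\nu_0)$. Likewise $t=c_1$ at some $\nu_2\in(0.55,\nu_1)$, and so on. Lemma 3.2 applies at the odd indices. Since $\theta\nu^3<2\delta$ by (3), Lemma 3.4 applies at the even ones. QED

**Application scenario**

Suppose that $\tilde G$ is manufactured with rate $0.55106$. Then $t=T(q)$ with $q\approx0.524$, so every Boolean function can be computed. The success rate given by Lemma 3.2 is only about $\frac12+4\cdot10^{-6}$, but it is the same for all functions.

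Now let the rate improve to $0.5517$. Then $t-\varepsilon\approx0.01798$ lies between $\theta\nu^3\approx0.01736$ and $2\delta\approx0.01863$. By Lemma 3.4, whatever $\mu>\frac12$ is required, no circuit computes a sufficiently long conjunction.

## 4 Gap monotonicity problem

We now show that the gap never decreases. The plan is to imitate worse gates by a random formula, and then to remove the randomness by a shattering argument.

That correlation with random signs forces shattering goes back to Elton [4] (see also [10]). A version without loss of scale is proved in [1]. We include a short proof of the form that we need, based on the count of shattered sets used by Alon, Hanneke, Holzman and Moran [2].

A family $H\subseteq\{0,1,*\}^M$ *shatters* a set of coordinates if every 0–1 pattern on that set is the restriction of a member of $H$. Let $\mathrm{sh}(H)$ be the number of shattered sets, and let $\mathrm{ag}(h,f)$ be the number of coordinates where $h$ and $f$ agree. A maximum over the empty family is 0.

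**Lemma 4.1** For $z\ge1$ and $f$ uniform in $\{0,1\}^M$,
$$\mathbb E\max_{h\in H}z^{\mathrm{ag}(h,f)}\le\mathrm{sh}(H)\Big(\frac{1+z}2\Big)^M .$$

**Proof:** Denote the left side by $E(H)$. We use induction on $M$, the case $M=0$ being clear. Let $H'$, $H_0$ and $H_1$ be the projections onto the first $M-1$ coordinates of $H$, of its members ending in 0, and of its members ending in 1. Conditioning on the last bit of $f$,
$$E(H)\le E(H')+\tfrac{z-1}2\big(E(H_0)+E(H_1)\big).$$
Clearly $\mathrm{sh}(H')\le\mathrm{sh}(H)$. Also $\mathrm{sh}(H_0)+\mathrm{sh}(H_1)\le\mathrm{sh}(H)$, because a set shattered by both $H_0$ and $H_1$ is shattered by $H$ with and without the last coordinate. The induction hypothesis gives the result. QED

An *$m$-dimensional subspace* of $\{0,1\}^n$ is the image of $\{0,1\}^m$ under a map that fills each coordinate with a constant or one of $m$ variables, every variable being used. We use the multidimensional Sperner theorem of Gunderson, Rödl and Sidorenko [7], in the form of Theorem 2.3 of [11]: every subset of $\{0,1\}^n$ of density greater than $(25/n)^{1/2^m}$ contains such a subspace.

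**Theorem 4.2** Let $B$ be any library, $\nu\le\nu'$ and $0<\gamma<\mathrm{gap}_B(\nu)$. There is $c$ such that, at rate $\nu'$, every Boolean function $f$ has a formula $\psi$ over $B$ with
$$P^v_\psi\ge c+\gamma\ \text{ when } f(v)=1,\qquad P^v_\psi\le c\ \text{ when } f(v)=0 .$$
In particular, $\mathrm{gap}_B$ is nondecreasing.

**Proof:** Choose $\eta>0$ with $\gamma+5\eta<\mathrm{gap}_B(\nu)$. Let $n$ be such that $M=2^n\ge\eta^{-2}$.

(1) Let $f:\{0,1\}^n\to\{0,1\}$ and $\sigma=2f-1$. At rate $\nu$ there are $\psi$ and $r\in[0,1]$ with $\sigma(v)(P^v_\psi-r)\ge(\gamma+5\eta)/2$ for all $v$. Hence
$$\sum_v\sigma(v)P^v_\psi\ \ge\ \frac{\gamma+5\eta}2M-\Big|\sum_v\sigma(v)\Big| .\tag{4}$$
Let $\theta'=2\nu'-1$. Independently for each occurrence of an unreliable connective in $\psi$, keep it with probability $\theta/\theta'$, and otherwise replace the subformula that it heads by a uniformly random constant. By (1) and induction, the expected output probability of this random formula at rate $\nu'$ is that of $\psi$ at rate $\nu$. So some formula $\psi_f$ satisfies (4) at rate $\nu'$. From now on the rate is $\nu'$.

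(2) Take $f$ and $v$ uniform and independent, and let $Y=P^v_{\psi_f}$. Write $\mathbb E_i$ and $\Pr_i$ for conditioning on $f(v)=i$. Since $\mathbb E|\sum_v\sigma(v)|\le\sqrt M\le\eta M$, inequality (4) gives $\mathbb E_1Y-\mathbb E_0Y\ge\gamma+3\eta$. Therefore
$$\int_0^1\big(\Pr\nolimits_1[Y\ge u+\gamma+\eta]-\Pr\nolimits_0[Y>u]\big)\,du\ \ge\ 2\eta .$$
Choose $u$ where the integrand is at least $2\eta$, and round it up to a multiple $c$ of $\eta$. Then
$$\Pr\nolimits_1[Y\ge c+\gamma]+\Pr\nolimits_0[Y\le c]\ge1+2\eta .\tag{5}$$
There are finitely many possible values of $c$. Fix one that occurs for infinitely many $n$, and consider only those $n$.

(3) For each formula $\psi$ in $n$ variables, let $h_\psi(v)$ be 1 if $P^v_\psi\ge c+\gamma$, be 0 if $P^v_\psi\le c$, and be $*$ otherwise. Let $H$ be the family of all the $h_\psi$. By (5), $\mathbb E\max_{h\in H}\mathrm{ag}(h,f)\ge(\frac12+\eta)M$.

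Apply Jensen's inequality and Lemma 4.1 with $z=e^{4\eta}$. Since $(1+z)/2\le e^{2\eta+2\eta^2}$, we obtain $\mathrm{sh}(H)\ge e^{2\eta^2M}$. At most $(e/\alpha)^{\alpha M}$ sets have size at most $\alpha M$. So, for some $\alpha>0$ depending only on $\eta$, $H$ shatters a subset of $\{0,1\}^n$ of density greater than $\alpha$.

(4) Given $m$, take $n$ so large that this subset contains an $m$-dimensional subspace. Any function of $m$ variables defines a pattern on the subspace, and some $h_\psi$ extends that pattern. Substituting into $\psi$ the variables and constants that define the subspace gives the required formula. QED

**Application scenario**

The proof of Lemma 3.2 shows that $\{\tilde G\}$ has gap at least 0.04 at rate 0.55. It therefore has gap at least 0.04 at every higher rate, including those where it is not universal. A user who can run the circuit repeatedly, and compare the frequency of ones with a suitable reference value, loses nothing when the gates improve.

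## 5 Centring problem

We now ask when a positive gap can be centred at 1/2. Fix $B$ and $\nu$ with $\mathrm{gap}_B(\nu)>0$.

Let $U$ be the set of biases $s$ for which there is $\gamma>0$ such that every $f$ has a formula with bias at least $s+\gamma$ where $f=1$, and at most $s-\gamma$ where $f=0$. This set is open, and it is nonempty by Theorem 4.2. The library is universal at $\nu$ if and only if $0\in U$. Let $K$ be the closure of the set of biases of formulas without variables.

Consider a formula in the variables $y,z_1,\dots,z_r$. Feed each occurrence of $y$ with a bit of bias $s$, and each occurrence of $z_i$ with a bit of a fixed bias $s_i\in K$, all independently. We call the output bias, as a function of $s\in[-1,1]$, an *available map*.

**Lemma 5.1**

1. Every available map sends $K$ into $K$. If it is strictly monotone, it also sends $U$ into $U$.
2. Suppose that two available maps are affine, with absolute slopes in $(0,1)$ whose sum is at least 1. Then there is an interval $I\subseteq K\cap\overline U$ that contains their fixed points and that both maps send into itself.

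**Proof:** 1. Replacing the $z_i$ by suitable formulas without variables approximates the map uniformly, as closely as desired. The claim on $K$ follows by continuity. For $s\in U$, substitute for $y$ a formula for $f$ if the map is increasing, and one for $\neg f$ if it is decreasing. The image of $s$ then separates the two sets of biases with a positive margin independent of $f$. A close enough approximation keeps half of that margin.

2. By Hutchinson's theorem [9], two contractions $\phi_1,\phi_2$ of a nonempty complete metric space have a unique nonempty compact set $S$ with $S=\phi_1(S)\cup\phi_2(S)$. This set contains their fixed points. By part 1, the theorem also applies inside $K$ and inside $\overline U$, so $S\subseteq K\cap\overline U$.

Let $I$ be the convex hull of $S$, and assume that it is not a point. The intervals $\phi_1(I)$ and $\phi_2(I)$ lie in $I$ and are shorter than $I$. So one contains its left endpoint and the other its right endpoint. Their lengths add up to at least that of $I$, so they cover it. By uniqueness, $I=S$. QED

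**Lemma 5.2** Some connective of $B$ restricts, by constants, to a two-input gate whose output bias is
$$F(s,s')=\kappa\Big(\frac{(1+\sigma s)(1+\sigma's')}2-1\Big),\qquad\sigma,\sigma'\in\{\pm1\},\quad|\kappa|\in\{\theta,1\}.$$
Moreover, either $B$ computes every function without error, or $\nu<1$ and the map $N(s)=-\theta s$ is available. In the latter case $0,\pm\theta\in K$.

**Proof:** If all connectives were monotone, $P^v_\psi$ would be monotone in $v$, and negation could not be separated. If all were affine over $\mathbb F_2$, $P^v_\psi$ would depend only on one affine function of $v$, and conjunction could not be separated.

As in the usual proof of Post's completeness criterion, a non-monotone connective restricts to negation. A non-affine one restricts to a binary conjunction with possibly negated inputs and output, which gives $F$.

If both connectives are reliable, or $\nu=1$, then every function is computed without error. If the negation is unreliable, it gives $N$. Otherwise the conjunction is unreliable and restricts to $s\mapsto\pm\theta s$, and the reliable negation corrects the sign. Finally, apply $N$ repeatedly to the constants. QED

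**Theorem 5.3** Let $\mathrm{gap}_B(\nu)>0$. Then $B$ is universal at $\nu$ in each of the following cases:

1. $\nu\ge5/6$;
2. $B$ contains a majority or negated majority of odd arity at least 3, reliable or not.

**Proof:** By Lemma 5.2, we may assume that $\nu<1$ and that $N$ is available.

1. Here $\theta\ge2/3$. The absolute slopes of $N$ and $F(\cdot,0)$ add up to $\theta+|\kappa|/2\ge1$. The interval given by Lemma 5.1 contains $0$, $F(0,0)=-\kappa/2$ and $N(-\kappa/2)=\theta\kappa/2$. Hence $J=[-\frac29,\frac29]$ is contained in $K\cap\overline U$.

Every point of the open interval $V=-\kappa\cdot(\frac{41}{162},\frac{113}{162})$ has the form $F(s,s')$ with $s,s'$ interior to $J$. Neither partial derivative of $F$ vanishes on $J\times J$. So we can move $s$ to a nearby point of $U$ and adjust $s'$ within $J$, keeping the value of $F$. By Lemma 5.1, $V\subseteq U$.

Since $\frac{41}{113}<\frac49\le\theta^2$, consecutive intervals $\theta^{2i}V$ overlap. These intervals and their images under $N$ lie in $U$. So $U$ contains every $s$ with $0<|s|<\frac49\cdot\frac{113}{162}$. This bound exceeds $\frac15\ge\varepsilon/\nu$, and thus $\sigma\varepsilon/\nu\in U$. Finally, $F(\sigma\varepsilon/\nu,\ \sigma'\theta)=0$, and so $0\in U$.

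2. Filling equally many ports with $\mathsf{tt}$ and $\mathsf{ff}$ reduces the arity to 3. If the third port has bias $0\in K$, the output bias is $\tau(s+s')/2$, where $|\tau|\in\{\theta,1\}$. A complete binary tree of depth $D$ of these gates outputs $\tau^D$ times the mean bias of its leaves.

Take a dyadic rational $s_0\in U$. For $D$ large, we can fill half of the leaves with constants of mean bias $-s_0$, and the other half with $y$. Thus $s\mapsto\tau^D(s-s_0)/2$ is available, and $0\in U$. QED

Together with Theorem 4.2, this gives the following.

**Corollary 5.4** A library that is universal at $\nu$ is universal at every $\nu'\ge\max(\nu,5/6)$. Every library containing a majority or negated majority of odd arity at least 3 has a threshold.

**Application scenario**

Unreliable three-input gates alone are not universal at any rate below 5/6 [8]. Nevertheless, adding the unreliable three-input majority to $\{\tilde G\}$ gives a library that is universal throughout $[0.55,1]$.

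## 6 Threshold problem for the connectives of UCL

It remains to consider libraries whose connectives have arity at most two. We first exclude low rates by a weighted contraction argument, in the manner of [15] and [12]. Reliable connectives may combine arbitrarily many variables without error, so the argument ends with a count.

**Lemma 6.1** Let all connectives of $B$ have arity at most two. Then $\mathrm{gap}_B(\nu)=0$ in each of the following cases:

- (a) every reliable connective is affine, and $\nu\le5/6$;
- (b) every reliable connective is a constant, a projection or $\wedge$, and $\nu\le1/\sqrt2$.

**Proof:** We may add the unreliable identity to $B$. Placing it at the root multiplies a gap by $\theta$, so it suffices to consider formulas with an unreliable root.

Allowing a dummy port, such a formula is $\tilde g(\beta_1,\beta_2)$, where each *block* $\beta_l$ is equivalent to
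$$e_l\circ\psi_1\circ\dots\circ\psi_m\qquad(m\ge0).$$
The *children* $\psi_i$ have unreliable roots. In case (a), $\circ$ is $\oplus$ and $e_l$ is an affine function of the variables. In case (b), $\circ$ is $\wedge$ and $e_l$ is a constant or a conjunction of variables. For fixed values of $e_1$ and $e_2$, the output probability is a polynomial $\Phi$ in the probabilities $p_i\in[\varepsilon,\nu]$ of the children. Let $w(p)=p(1-p)$.

(1) For a block with output probability $P$, put $S=\sum_i|\partial_iP|\,w(p_i)$. We claim that $S^2\le c\,w(P)$, where $c=1/4$ in case (a) and $c=7/10$ in case (b).

For the parity of two bits with absolute biases $a$ and $a'$,
$$4S=(a+a')(1-aa')\le1-(aa')^2=4w(P).$$
By induction $S\le w(P)\le\frac14$ in case (a), which gives the claim.

In case (b), assume $S\ne0$ and let $x=\ln(1/P)$. Then $S=P\sum_i(1-p_i)\le Px$, so $S^2\le w(P)\,x^2/(e^x-1)$. The claim follows from
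$$\frac{e^x-1}{x^2}\ge\frac1x+\frac12+\frac x6+\frac{x^2}{24}\ge\frac1x+\frac13+\frac x3\ge\frac13+\frac2{\sqrt3}>\frac{10}7 .$$

(2) Let $P_1,P_2$ be the probabilities of the two blocks, and $\pi=g(P_1,P_2)$. Bessel's inequality for the two centred input bits gives $\sum_l(\partial_lg)^2w(P_l)\le w(\pi)$. Since $\theta^2\le\frac12$, we also have
$$4w(\Phi)=1-\theta^2(2\pi-1)^2\ge\sqrt{1-(2\pi-1)^2}=2\sqrt{w(\pi)}.$$
By step (1) and the Cauchy–Schwarz inequality,
$$\sum_i|\partial_i\Phi|\,w(p_i)\le\theta\sqrt{2c\,w(\pi)}\le\lambda\,w(\Phi),\qquad\text{where }\lambda=2\theta\sqrt{2c}<0.99 .\tag{6}$$

(3) Give $[\varepsilon,\nu]$ the distance $|\int_p^{p'}du/w(u)|$, and let $\Delta$ be its diameter. Moving the $p_i$ at constant speeds, (6) shows that $\Phi$ moves by at most $\lambda$ times the largest distance moved by a child.

Moreover, a child in a block with $m$ children has $|\partial_i\Phi|\le\nu^{m-1}$, and $m\nu^{m-1}\to0$. So, given $\eta>0$, there is $m_0$ such that changing all the children of a block with more than $m_0$ children moves $\Phi$ by at most $\eta$.

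Unfold the formula for $D$ levels, visiting only the children of blocks with at most $m_0$ children, and list the functions $e_l$ that are met. The length of the list is bounded by some $L$ depending only on $D$ and $m_0$. By induction on $D$, two valuations that agree on these functions give output probabilities at distance at most $\lambda^D\Delta+2\eta/(1-\lambda)$.

(4) Hence, for each $\gamma>0$ there is $L$ such that every function separated with gap $\gamma$ is determined by $L$ functions $e_l$. On $n$ variables there are at most $2^{n+1}$ choices for each $e_l$. So at most $2^{(n+1)L}2^{2^L}$ functions are separated, which is less than $2^{2^n}$ for large $n$. QED

**Theorem 6.2** If all connectives of $B$ have arity at most two and $\mathrm{gap}_B(\nu)>0$, then $B$ is universal at $\nu$.

**Proof:** We may assume that $B$ does not compute every function without error. Then $\nu<1$, the map $N$ is available, and the reliable connectives are all affine or all monotone. There are three cases.

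(a) They are all affine. Then $\nu>5/6$ by Lemma 6.1, and Theorem 5.3 applies.

(b) They include both $\wedge$ and $\vee$. The formula for $N$ in Lemma 5.2 computes $\neg x$ with error $\varepsilon$. A disjunction of $2^m$ conjunctions of $m$ copies of it has error at most $\max((2\varepsilon)^m,\exp(-(2\nu)^m))$, which tends to 0. Using a disjunctive normal form, every function is computed with success rate $2/3$.

(c) They are all monotone and include exactly one of $\wedge$ and $\vee$. Exchanging the roles of 0 and 1 if necessary, assume that it is $\wedge$. Then $\nu>1/\sqrt2$ by Lemma 6.1.

We express $K$, $U$ and the available maps in probabilities instead of biases. The maps $p\mapsto\nu p$ and $p\mapsto\nu-\theta p$ are available, and $\nu+\theta>1$. The first fixes 0 and the second sends 0 to $\nu$. So $[0,\nu]\subseteq K\cap\overline U$ by Lemma 5.1.

Choose $p_0\in U$ with $1/(2\nu)<p_0<\nu$. Then $1/(2p_0)\in K$, so the map $p\mapsto p/(2p_0)$ is available. It sends $p_0$ to $\frac12$, which proves universality. QED

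**Corollary 6.3** Every library made of connectives of UCL has a threshold.

**Proof:** If it contains a majority or a negated majority, use Corollary 5.4. Otherwise all arities are at most two, and the result follows from Theorems 4.2 and 6.2. QED

## 7 Outlook

Within the signature of UCL, a circuit may get worse when its gates improve, but a universal library stays universal. For general gates this is false, and the failure is always one of centring.

Our example has large arity and very noisy gates. The least possible maximum arity of a library without a threshold lies between 3 and 40003. The supremum of the rates at which a library can have lost universality lies between 0.5517 and 5/6. We do not know either value.

The proof of Theorem 4.2 gives no useful bound on the size of the redesigned formulas, and it would be interesting to know whether polynomial overhead suffices. Finally, Lemma 3.4 uses the independence provided by single fan-out, so it does not settle the question for circuits with unrestricted fan-out.
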